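# Provably Good Layer Assignment for Rectangle Escape Routing: Asymptotic Ratio 4 and Hardness Below 3

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Rectangle Escape Problem models bus escape routing on printed circuit boards (PCBs). Its usual objective, the maximum density, is a stand-in for the number of routing layers. This paper treats the number of layers itself: each of $n$ rectangles must be given an escape direction and a layer, with no overlap on any layer. We give a deterministic polynomial-time algorithm that uses at most $4\,\mathrm{OPT}+O(\mathrm{OPT}^{8/9})$ layers. We also prove that every constant ratio below 3 is NP-hard to achieve, even for disjoint rectangles and even with an additive term $o(\mathrm{OPT})$. The algorithm rests on a structural result: every layer splits into two layers that are separated into one-directional parts by four rounds of guillotine cuts. The asymptotic ratio improves to 2 if each rectangle is restricted to one axis, and also, with randomization, if $\mathrm{OPT}/\log n\to\infty$.**

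## I. Introduction

In the Layered Rectangle Escape Problem (LREP), the input is a set of axis-parallel rectangles inside a rectangular region $R$. Each rectangle must be extended to the left, right, top or bottom boundary of $R$, and must be placed on a layer. Extended rectangles on the same layer may not overlap. The goal is to use the smallest number of layers, which we denote by OPT.

The problem comes from PCB routing. A rectangle is the bounding box of the pins of a bus, its extension is the area used by the wires, and the number of layers drives the cost of the board. Ma, Kong, Wong and Young [1] introduced the model with this cost in mind. Their Rectangle Escape Problem (REP) minimizes instead the maximum density, that is, the largest number of extensions covering one point. They noted that the density is only a lower bound on the number of layers, proved that REP is NP-complete, and gave a 4-approximation by Linear Programming (LP) rounding (see also [2]).

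Later approximation results also concern the density. Ahmadinejad et al. [3] excluded ratios below $3/2$ and obtained a randomized $(1+\varepsilon)$-approximation when the optimal density is large. Basu Roy et al. [4] and Bentert et al. [5] studied how many rectangles can escape under a density bound. For layers, Kong et al. [6] showed how to fill a single layer optimally, Yan et al. [7] solved a related assignment problem exactly, and Ma et al. [8] gave a branch-and-bound algorithm.

We know of no published constant-factor guarantee for LREP, but a ratio of 8 follows easily from the LP of [1]. Let its value be $d\le\mathrm{OPT}$. Send a rectangle to the left if its two horizontal variables sum to at least $1/2$, and to the bottom otherwise. Each of the two classes is an interval graph with clique number at most $4d$, so $8d$ layers suffice. This argument never lets two directions share a layer, and finding such sharing is the main difficulty of the problem.

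The results of this paper are the following.

- Approximating LREP within any constant factor below 3 is NP-hard, even for disjoint rectangles and even with an additive term $o(\mathrm{OPT})$ (Theorem 1).
- A deterministic polynomial-time algorithm uses $4\,\mathrm{OPT}+O(\mathrm{OPT}^{8/9})$ layers (Theorem 2). Asymptotically, the true objective thus has the guarantee that [1] proved for its stand-in.
- If the directions are prescribed, or each rectangle is restricted to one axis, the bound becomes $2\,\mathrm{OPT}+O(\mathrm{OPT}^{8/9})$ (Corollary 1).
- For $n$ rectangles with unrestricted directions, a randomized algorithm has ratio $2+o(1)$ when $\mathrm{OPT}/\log n\to\infty$ (Theorem 3).

Section II defines the problem. Section III proves the hardness result, Section IV presents the algorithm, and Section V concludes.

## II. Problem Definition

Let $R=[0,1]^2$. Each input rectangle has positive area and has four *extensions*, one for each direction. The left and right extensions are *horizontal*, and the other two are *vertical*. Two extensions *conflict* if their interiors intersect. A *layer* is a set of extensions with no conflict.

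**LAYERED RECTANGLE ESCAPE PROBLEM (LREP)**
INSTANCE: A set $S=\{r_1,\dots,r_n\}$ of axis-parallel rectangles in $R$.

QUESTION: Find the fewest layers that together contain an extension of every $r_i$.

A line *crosses* a rectangle if it meets its interior. Projections of rectangles are taken to be open intervals. Two horizontal extensions with the same direction conflict exactly when their $y$-projections intersect, and similarly for vertical extensions and $x$-projections.

## III. Proof of Hardness

We reduce from the following problem. Guruswami and Lee [9] proved that it is NP-hard for all fixed integers $Q,k,C\ge2$.

**BALANCED COLORING**
INSTANCE: A $Qk$-uniform hypergraph $(V,E)$.

QUESTION: Distinguish between two cases.

- YES: The vertices can be labeled with $k$ labels so that every label occurs at least $Q-1$ times in every hyperedge.
- NO: Every coloring of $V$ with $C$ colors has a monochromatic hyperedge.

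The gap of 3 is the product of two effects. A factor 2 comes from the choice between horizontal and vertical escape. It uses the dichotomy between sibling sets and root-to-leaf paths in a tree, which is due to Pach, Tardos and Tóth [10]. A factor $3/2$ comes from arranging the rectangles as binary search trees. In the NO case some path of a tree consists of pairwise conflicting extensions. In the YES case a layer holds $3/2$ rectangles of a path on average.

### A. A Pairing Rule

Consider $m$ steps, numbered from 0. At each step a rectangle appears. It may or may not be *offered*, it carries a *coin* in $\{0,1\}$, and it is followed by a *turn* in $\{0,1\}$. The values 0 and 1 stand for left and right, or for bottom and top. The turn tells on which side of the rectangle all later rectangles lie.

The rule PAIR($b$) starts with $b$ empty layers and treats each offered rectangle as follows.

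1) If some layer is *open*, the rectangle joins it and escapes in the direction opposite to that of the rectangle already there. The layer becomes *closed*.
2) Otherwise, if some layer is empty, the rectangle enters the first such layer and escapes in the direction of its coin. The layer becomes closed if the following turn equals the coin, and open otherwise.
3) Otherwise all layers are closed. The rule is then *full* and rejects the rectangle.

Two rectangles that share a layer escape away from each other, so they do not conflict. The layer and direction of a rectangle do not depend on the turn that follows it. Hence the rule can be run consistently along all paths of a tree.

*Lemma 1:* Fix the turns. Suppose that the rectangles are offered independently, each with probability at most $p$, and that the coins are uniform and independent of each other and of the offers. If $\delta>0$ and $b\ge(2p/3+\delta)m$, then PAIR($b$) becomes full within $m$ steps with probability at most $2e^{-\delta^2m/2}$.

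*Proof:* We may assume that $b\le m$. A layer that receives its first rectangle becomes open with probability $1/2$, independently of the past. By Hoeffding's inequality, except with probability $e^{-\delta^2m/2}$, closing all layers takes at least $3b/2-\delta m/2\ge(p+\delta)m$ offered rectangles. By the same inequality, that many are offered with probability at most $e^{-2\delta^2m}$. ■

### B. The Gadget

Fix an integer $g\ge3$ and put $\delta=1/g^2$. Choose $m\ge1/\delta$ such that $2e^{-\delta^2m/2}\le\delta$. Define a set of *seeds* and a set of *labels* by
$$\Gamma=(\{1,\dots,g^2\}\times\{0,1\})^m,\qquad \Omega=(\Gamma\times\{0,1\})^m .$$
We use BALANCED COLORING with $Q=g^2$ and label set $\Omega$, so a hyperedge has $D=g^2|\Omega|$ vertices. Fix an ordering of each hyperedge. Let $K$ be any fixed positive multiple of $g!\,Dm$.

We build one gadget $G_\theta$ for each $\theta\in\{1/g,\dots,(g-1)/g\}$. Put
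$$M=\frac K\theta,\qquad M'=\frac K{1-\theta},$$
$$a=\Big\lceil\Big(\tfrac23(\theta+\delta)+\delta\Big)m\Big\rceil,\qquad b=\Big\lceil\Big(\tfrac23(1-\theta)+\delta\Big)m\Big\rceil .$$
Both $M$ and $M'$ are multiples of $Dm$.

Let $W_h$ be the set of binary words of length less than $h$. We order it as a search tree: words beginning with $w0$ precede $w$, and words beginning with $w1$ follow $w$.

A seed $((\sigma_i,c_i))_{0\le i<m}$ specifies a run of PAIR($a$). Step $i$ has coin $c_i$ and is offered if $\sigma_i\le(\theta+\delta)g^2$. For $u\in W_m$, let $A_u\subseteq\Gamma$ be the set of seeds for which the rectangle that appears after the turns $u$ is accepted. Lemma 1 gives
$$|A_u|\ge\theta|\Gamma|. \qquad\langle1\rangle$$

A *type* is a pair $(w',Z)$ with $w'\in W_{M'}$, $Z\subseteq\Omega$ and $|Z|\le\delta|\Omega|$. By the bipartite Ramsey theorem there is a constant $P$ with the following property. Every assignment of types to the pairs $(j,s)\in\{1,\dots,P\}^2$ is constant on a product of $|W_M|$ values of $j$ and $M$ values of $s$. We call $j$ a *column* and $s$ a *level*. We choose $C\ge2$ to be at least the number of such assignments, for every $\theta$.

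The gadget consists of H-trees and V-trees, in which *slots* alternate with rectangles. Every rectangle belongs to one H-slot and one V-slot.

1) **H-slots.** A *scheme* consists of a hyperedge $(v_0,\dots,v_{D-1})$, a type, an increasing map $j$ from $W_M$ to the columns, and an increasing map $s$ from $\{0,\dots,M-1\}$ to the levels. An H-slot has a scheme and a word $w\in W_M$. Write $|w|=\mu m+\nu$ with $0\le\nu<m$, and let $u$ consist of the last $\nu$ letters of $w$. The slot lies in *block* $\mu$, its *set* is $A_u$, and its *key* is
$$\big(v_{\mu \bmod D},\ j(w),\ s(|w|),\ \text{the type of the scheme}\big).$$
Each scheme has one root H-slot, with the empty word.

2) **V-slots.** A V-slot has a triple $(v,j,s)$, consisting of a vertex, a column and a level. It also has a word $w'\in W_{M'}$ and a set $Z$ defined in item 4. Its type is $(w',Z)$ and its key is $(v,j,s,(w',Z))$. Each triple has one root V-slot, with the empty word.

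3) **Rectangles.** For every H-slot and V-slot with equal keys we create one rectangle, which inherits the set of the H-slot. For $c=0,1$, the rectangle has a child H-slot with the same scheme and the word $wc$, provided that $wc\in W_M$. Likewise it has a child V-slot with the same triple and the word $w'c$, provided that $w'c\in W_{M'}$.

4) **The sets $Z$.** Consider a V-slot with $|w'|=\mu m+\nu$ and $0\le\nu<m$. It lies in block $\mu$ of its V-tree, and $\nu$ rectangles of that block are its ancestors. Let their sets be $A^{0},\dots,A^{\nu-1}$, in order. A label $((\gamma_i,c_i))_{0\le i<m}$ specifies a run of PAIR($b$) on these rectangles. Step $i$ has coin $c_i$ and is offered if $\gamma_i\notin A^{i}$, and the turns are the last $\nu$ letters of $w'$. Let $Z$ be the set of labels for which the rule is full after these steps. By $\langle1\rangle$ and Lemma 1, $|Z|\le\delta|\Omega|$.

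5) **Coordinates.** Divide a box into $P$ columns, from left to right. Divide it also into rows indexed by $W_{M'}$, from bottom to top. The root H-slots get disjoint $y$-intervals, each inside the row named by its type. The root V-slots get disjoint $x$-intervals, each inside its column. The interval of a slot is divided among its rectangles. The $y$-interval of a rectangle is divided between its child H-slots, and its $x$-interval between its child V-slots.

The rectangles can be created in rounds, in lexicographic order of the pair (level, $|w'|$). Indeed, an H-slot that is not a root has its parent on a lower level, and a V-slot that is not a root has its parent on the same level with a shorter word. There are $PM'$ rounds, and each increases the size at most quadratically. The construction therefore takes polynomial time.

A rectangle lies in the column and the row named by its key. This gives the following property.

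**(G)** Two rectangles have intersecting $y$-projections only if one descends from the other in an H-tree. In that case the projection of the descendant is contained in that of the ancestor. The descendant lies to the left of the ancestor if it is reached through child 0, and to the right otherwise. The same holds for $x$-projections and V-trees, with bottom and top in place of left and right.

In particular, the rectangles have disjoint interiors.

### C. Analysis of the Gadget

*Lemma 2:* In the YES case, $G_\theta$ can be routed on at most $(2/3+5/g)K$ layers of horizontal extensions and at most $(2/3+2/g)K$ layers of vertical extensions.

*Proof:* Let $\omega(v)\in\Omega$ be the label of $v$, and let $\gamma_i(v)$ be its $i$th seed. In each V-tree with vertex $v$, run PAIR($b$) on every block with the label $\omega(v)$, as in item 4. The accepted rectangles escape vertically. By (G), different trees and different branches can share layers, so $b$ layers per block index suffice. The total is
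$$\frac{M'}m\,b\le M'\Big(\tfrac23(1-\theta)+2\delta\Big)\le\Big(\tfrac23+\tfrac2g\Big)K .$$

Consider a rectangle with vertex $v$, type $(w',Z)$ and set $A_u$. It remains unrouted exactly when
$$\omega(v)\in Z\quad\text{or}\quad \gamma_{\nu}(v)\in A_u,\qquad\text{where }\nu=|w'|\bmod m. \qquad\langle2\rangle$$

Now fix an H-tree. All its rectangles have the same $Z$ and $\nu$, and all rectangles in one block have the same vertex $v$.

- If $\omega(v)\in Z$, send the remaining rectangles of the block to the left, with one layer for each depth. This takes $m$ layers.
- Otherwise, by $\langle2\rangle$, the remaining rectangles of the block are exactly those that PAIR($a$) accepts with the seed $\gamma_\nu(v)$. They can escape horizontally on $a$ layers.

The number of vertices of a hyperedge whose label is in $Z$ is at most
$$D-(Q-1)(|\Omega|-|Z|)\le|\Omega|+Q|Z|\le2\delta D .$$
The blocks cycle through the hyperedge a whole number of times. Hence the tree needs at most
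$$\frac Mm(a+2\delta m)\le M\Big(\tfrac23\theta+5\delta\Big)\le\Big(\tfrac23+\tfrac5g\Big)K$$
layers. By (G), all H-trees can use the same layers. ■

*Lemma 3:* In the NO case, every choice of directions in $G_\theta$ gives $M$ pairwise conflicting horizontal extensions or $M'$ pairwise conflicting vertical extensions.

*Proof:* Walk down the V-tree of a triple $(v,j,s)$ as follows. If some rectangle of the current slot escapes vertically, select it and move to its child on the side toward which it escapes. If $M'$ rectangles are selected, then by (G) all their extensions contain the last one, and we are done.

We may therefore assume that each walk stops at a slot in which no rectangle escapes vertically. Call it the *stopping slot* of $(v,j,s)$. Color each vertex $v$ by the array of the types of its $P^2$ stopping slots. This uses at most $C$ colors, so some hyperedge is monochromatic. Its common array has a single type on some product of $|W_M|$ columns and $M$ levels. The hyperedge, this type, and these columns and levels form a scheme.

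Now walk down the H-tree of this scheme. Every H-slot in the tree has the same key as some stopping slot. It therefore shares a rectangle with that slot, and this rectangle escapes horizontally. Select it and move to its child on the side toward which it escapes. We obtain $M$ horizontal extensions, and by (G) all of them contain the last selected rectangle. ■

### D. Combining the Gadgets

Divide $R$ into a $g\times g$ array of cells. Put one copy of every $G_\theta$ into each cell, in such a way that any two copies in $R$ have disjoint $x$-projections and disjoint $y$-projections. Call the resulting instance $\mathcal R$.

*Lemma 4:* In the YES case, $\mathcal R$ has $\mathrm{OPT}\le(4/3+7/g)K$. In the NO case,
$$\mathrm{OPT}\ge4K\cdot\frac g{g+1}\cdot\frac g{g+8}.$$

*Proof:* In the YES case, all copies can share the layers of Lemma 2.

In the NO case, take an optimal solution and fix a cell. Let $h$ and $v$ be the numbers of layers that contain, respectively, a horizontal and a vertical extension from this cell. By Lemma 3,
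$$h\ge\frac{Kg}t\quad\text{or}\quad v\ge\frac{Kg}{g-t}\qquad\text{for each } t=1,\dots,g-1 .$$
If the first inequality holds for every $t$ or for no $t$, then $h+v\ge Kg$. Otherwise let $t\ge2$ be the least index for which it holds. Using the second inequality at $t-1$, we get $h+v\ge Kg/t+Kg/(g+1-t)$. Since $g\ge3$, in all cases
$$h+v\ge\frac{4Kg}{g+1}. \qquad\langle3\rangle$$

Next fix a layer. A left extension from one cell conflicts with a bottom extension from any cell that is strictly above it and strictly to its left. So each of the $2g-1$ antidiagonals has at most one cell that gives the layer both a left and a bottom extension. The other three pairs of perpendicular directions are symmetric. Hence a layer is counted in both $h$ and $v$ for at most $8g$ cells. Summing $\langle3\rangle$ over all cells gives
$$(g^2+8g)\,\mathrm{OPT}\ge g^2\cdot\frac{4Kg}{g+1},$$
which is the claimed bound. ■

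The ratio of the two bounds in Lemma 4 tends to 3 as $g$ grows, and the constant $K$ can be taken arbitrarily large. This proves the following theorem.

*Theorem 1:* For every $\varepsilon>0$ there are arbitrarily large constants $k$ for which it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>(3-\varepsilon)k$, even when the rectangles have disjoint interiors. Consequently, unless P = NP, no polynomial-time algorithm always uses at most $(3-\varepsilon)\mathrm{OPT}+o(\mathrm{OPT})$ layers.

## IV. The Algorithm

We first show that layers of a simple shape suffice, at the loss of a factor 2. We then solve an LP over such layers and group its solution into a small number of channels. Finally, we round the assignment of rectangles to channels, which loses a second factor 2.

### A. Sliced Layers

A layer is *0-sliced* if all its members have the same direction. It is *$h$-sliced* if some axis-parallel line, called a *cut*, crosses none of its members, and the members on each side form an $(h-1)$-sliced layer. A side may be empty.

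General families of disjoint rectangles cannot be split into a bounded number of guillotine-separable families [12]. Rectangles that touch the boundary behave better, although they too can form a pinwheel that has no cut [11].

Write $x^-(e),x^+(e),y^-(e),y^+(e)$ for the coordinates of the sides of an extension $e$. We use the following fact and its symmetric versions without further mention. Let a left extension $\ell$ and a bottom extension $b$ lie in one layer. If $y^-(\ell)<y^+(b)$, then $\ell$ lies to the left of $b$. If $x^-(b)<x^+(\ell)$, then $b$ lies below $\ell$.

A horizontal line crosses at most one member of a conflict-free family of left extensions. To *push the line up past* the family is to move it to the top of that member, if there is one. The pushed line crosses no member of the family. If it started at height $c$, the members below it are exactly those with $y^-<c$. Pushing in other directions, and past other families with a common direction, is defined in the same way.

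*Lemma 5:* Suppose that all members of a layer have the same direction, except for at most one member that is perpendicular to the others. Then the layer is 2-sliced.

*Proof:* By symmetry, the layer consists of left extensions and one bottom extension $b$. Push the line $y=y^+(b)$ up past the left extensions, and cut there. Only left extensions lie above this cut. Below it, cut along the left side of $b$. ■

*Lemma 6:* Every layer is the union of two 4-sliced layers.

*Proof:* Let $\mathsf L,\mathsf R,\mathsf T,\mathsf B$ be the members with the four directions. Put
$$\beta=\max_{\mathsf B}y^+,\qquad\tau=\min_{\mathsf T}y^-,\qquad\alpha=\max_{\mathsf L}x^+,\qquad\rho=\min_{\mathsf R}x^- ,$$
where an empty maximum is 0 and an empty minimum is 1. Let $b^*,t^*,\ell^*,r^*$ be members attaining these values.

Call a horizontal member *low* if $y^-<\beta$, and *high* if $y^+>\tau$. Let $U_b$ and $U_t$ be lines through a vertical side of $b^*$ and of $t^*$, respectively. If the member does not exist, take any vertical line. The line $U_b$ crosses no member of $\mathsf B$. The low members of $\mathsf L$ lie to its left, and the low members of $\mathsf R$ lie to its right. The same holds for $U_t$, with $\mathsf T$ and the high members.

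Up to exchanging the axes, either $\beta\le\tau$, or both $\beta>\tau$ and $\alpha>\rho$. This leaves three cases.

*Case 1: $\beta\le\tau$, and no member is both low and high.* Let $F_1$ consist of $\mathsf L$, the members of $\mathsf B$ to the right of $U_b$, and the members of $\mathsf T$ to the right of $U_t$. Let $F_2$ be the rest.

Push $y=\beta$ up past $\mathsf L$ to a height $\beta'$, and push $y=\tau$ down past $\mathsf L$ to a height $\tau'$. No member is both low and high, so $\beta'\le\tau'$. Cut $F_1$ along both lines. The middle part contains only members of $\mathsf L$. The bottom part is separated by $U_b$, and the top part by $U_t$. Thus $F_1$ is 3-sliced, and by symmetry so is $F_2$.

*Case 2: $\beta\le\tau$, and some member is both low and high.* Among such members choose $\ell$ with the largest $y^+$. By reflection, assume that $\ell\in\mathsf L$. Push $x=x^+(\ell)$ to the right past $\mathsf T$, reaching $x=x_0$. Let $b$ be the member of $\mathsf B$ crossed by this line, if there is one. Put
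$$F_1=(\mathsf L-\ell)\cup\mathsf R\cup\{b\},\qquad F_2=\mathsf T\cup(\mathsf B-b)\cup\{\ell\}.$$

Cut $F_2$ at $x=x_0$. The right part is separated by $y=\beta$. In the left part, the members of $\mathsf T$ lie above $\ell$, and $y^+(\ell)>\beta$. So we can cut along the top of $\ell$ and apply Lemma 5 below that cut.

For $F_1$, push $y=\beta$ up past $\mathsf R$ to a height $\beta'$, and push $y=\tau$ down past $\mathsf R$ to a height $\tau''$. Let $\tau'=\max(\beta',\tau'')$. The choice of $\ell$ gives
$$y^-(\ell)<\beta\le\beta'\le\tau'\le y^+(\ell).$$
Hence the lines $y=\beta'$ and $y=\tau'$ cross no member of $F_1$. Cut along $y=\beta'$ first. The part below consists of low members and $b$, so we cut it along $U_b$ and apply Lemma 5 to both sides. Cut the part above along $y=\tau'$. Only members of $\mathsf R$ lie between the two lines. Only high members lie above them, and these are separated by $U_t$.

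*Case 3: $\beta>\tau$ and $\alpha>\rho$.* The $y$-projections of $t^*$ and $b^*$ intersect, so by reflection we may assume that $t^*$ lies to the left of $b^*$. Every horizontal member is low or high. It follows that all of $\mathsf L$ lies to the left of $b^*$, and all of $\mathsf R$ lies to the right of $t^*$. Since $\alpha>\rho$, the member $\ell^*$ cannot be high and $r^*$ cannot be low. Thus
$$y^+(\ell^*)\le\tau<\beta\le y^-(r^*).$$

Push $y=\beta$ up past $\mathsf R$ to a height $y_0$, which satisfies $y_0\le y^-(r^*)$. Push $x=\alpha$ to the right past $\mathsf B$, reaching $x=x_0$. Let $\ell\in\mathsf L$ be the member crossed by $y=y_0$, and let $t\in\mathsf T$ be the member crossed by $x=x_0$, if they exist. The member $\ell$ is high, so it lies above $\ell^*$ and has $x^+(\ell)\le\rho<x_0$. The member $t$ has $x^+(t)>\rho$, so it lies above $r^*$ and hence above $y_0$. Put
$$F_1=(\mathsf L-\ell)\cup\mathsf R\cup\{t\},\qquad F_2=(\mathsf T-t)\cup\mathsf B\cup\{\ell\}.$$

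Cut $F_1$ at $y=y_0$. Below the cut, the members of $\mathsf R$ are low, so $U_b$ separates them from those of $\mathsf L$. Above it, all horizontal members are high, so we cut along $U_t$ and apply Lemma 5.

Cut $F_2$ at $x=x_0$. On the right, the members of $\mathsf T$ lie above $r^*$, so $y=\beta$ separates them from those of $\mathsf B$. On the left, the members of $\mathsf B$ lie below $\ell^*$, while $\ell$ and the members of $\mathsf T$ lie above it. Cut along the top of $\ell^*$ and apply Lemma 5 above that cut.

In every case, at most four rounds of cuts are used. ■

### B. LP Relaxation

We introduce a variable $y_F$ for every 4-sliced layer $F$.

$$\begin{array}{lll}\text{Minimize}&\sum_F y_F&\\ \text{Subject to}&\sum_{F\text{ contains an extension of }r_i}y_F\ge1,&\forall i=1,\dots,n.\\ &y_F\ge0,&\forall F.\end{array}$$

Let $z$ be the optimal value. Lemma 6 gives
$$1\le z\le2\,\mathrm{OPT}. \qquad\langle4\rangle$$

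The separation problem for the dual LP asks for a 4-sliced layer of maximum weight, and it can be solved by dynamic programming. Every cut can be moved to an input coordinate or to a side of $R$, so only $O(n^4)$ boxes are relevant. The best 0-sliced layer inside a box is found by weighted interval scheduling, once for each direction. The best $h$-sliced layer is found by trying all first cuts. The ellipsoid method [13] therefore gives, in polynomial time, an optimal solution with polynomially many nonzero variables.

### C. Grouping the Cuts

A *channel* is a box together with a direction. An extension *fits* a channel if it lies in the box and has that direction. The next lemma adapts linear grouping from bin packing [14] to recursive cuts.

*Lemma 7:* Fix $h$. Suppose we are given an integer $q\ge1$ and $h$-sliced layers $F$ inside a box $X$, with weights $y_F$ of total $Y$. In time polynomial in $q$ and the input size, we can find channels $c$ inside $X$, integer capacities $n_c$, and numbers $x_{ec}\ge0$ such that:

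(a) There are at most $4(4q)^h$ channels, and each has $n_c\le Y/q^h+1$.

(b) If we take $n_c$ copies of each channel, all copies can be arranged in at most $(1+1/q)^hY+4(2q+2)^h$ *floorplans*. A floorplan is a set of channel copies whose boxes have disjoint interiors.

(c) For each extension $e$, we have $\sum_c x_{ec}=\sum_{F\ni e}y_F$, and $x_{ec}>0$ only if $e$ fits $c$.

(d) For each channel $c$ and each line parallel to its direction, the sum of $x_{ec}$ over the extensions crossed by the line is at most $n_c$.

*Proof:* We use induction on $h$. For $h=0$, take the four channels with box $X$. Assign each nonempty layer to the channel with its direction, and let $n_c$ be the weight assigned to $c$, rounded up. Put every copy in its own floorplan. Property (d) holds because the line crosses at most one member of each layer.

For $h>0$, treat the layers whose first cut is vertical separately from the others. Let their total weight be $Y_1$. Sort them by the position of the cut, which we may assume meets $X$. Divide them into $q$ consecutive groups of weight $Y_1/q$ each, sharing the weight of a layer among adjacent groups when necessary.

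Let $\xi_j$ be the rightmost cut of group $j$, and let $\xi_0$ be the left side of $X$. For $j=0,\dots,q$, let $X_j^-$ and $X_j^+$ be the parts of $X$ to the left and right of $\xi_j$. The left parts of the layers in group $j$ lie in $X_j^-$, and their right parts lie in $X_{j-1}^+$. Apply the induction hypothesis to these $2q$ families.

For each $j$, a floorplan for $X_j^-$ can be merged with a floorplan for $X_j^+$. So the number of floorplans is at most
$$(q+1)\Big((1+1/q)^{h-1}\,\frac{Y_1}{q}+4(2q+2)^{h-1}\Big).$$
Adding the same bound for the horizontal cuts proves (b). There are at most $4q$ recursive calls, each of weight at most $Y/q$, which proves (a). Properties (c) and (d) are inherited from the recursive calls. ■

### D. Rounding

The following lemma combines the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [15] with the known balanced 2-coloring of intervals (see [16]). It is important that its error does not depend on $n$.

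*Lemma 8:* Let $I_1,\dots,I_n$ be open intervals, and let $x_{ic}\ge0$ be rational numbers for $c=1,\dots,\kappa$, with $\sum_c x_{ic}=1$ for every $i$. In polynomial time, each interval $I_i$ can be assigned to some $c$ with $x_{ic}>0$, so that for every $c$ and every point $p$, at most
$$\kappa+\sum_{i:\,p\in I_i}x_{ic}$$
of the intervals assigned to $c$ contain $p$.

*Proof:* First, any family of intervals can be given signs $\pm1$ so that the signs of the intervals containing any point sum to $-1$, $0$ or $1$. To see this, sort the endpoints, breaking ties in favor of right endpoints. Link the first endpoint to the second, the third to the fourth, and so on. The links and the intervals form disjoint cycles. Traverse each cycle, and give an interval the sign $+1$ if it is traversed from left to right. Each gap in the sorted order is passed equally often in both directions, and at most one link passes it. This proves the claim.

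Call $\sum_{i:\,p\in I_i}x_{ic}$ the *load* of $c$ at $p$. Choose the least $J$ with $2^J\ge n\kappa$. Round every $x_{ic}$ down to a multiple of $2^{-J}$. For each $i$, add the lost amount to one entry that was originally positive. This increases each load by at most 1.

Now perform a stage for each $j=J,J-1,\dots,1$. At its start, all entries are multiples of $2^{-j}$. For each $i$, an even number of entries are odd multiples, and we pair them arbitrarily. For each pair $c<c'$, give balanced signs to the intervals in which $c$ is paired with $c'$. For each such interval, move $2^{-j}$ from $c$ to $c'$ if its sign is positive, and from $c'$ to $c$ otherwise.

After the stage, all entries are nonnegative multiples of $2^{-j+1}$, and zero entries remain zero. Each load has changed by at most $(\kappa-1)2^{-j}$. After the last stage all entries are 0 or 1, and the total increase of any load is at most $\kappa$. ■

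### E. Summary of the Algorithm

Once Lemma 7 has been applied, we write $x_{ic}$ for the value $x_{ec}$ of the extension $e$ of $r_i$ that has the direction of $c$.

```
ALGORITHM LAYERAPX(LREP instance):
  1. Solve the LP of Section IV-B; let z be its value.
  2. Apply Lemma 7 with h = 4 and q = ceil(z^(1/9)).
  3. For each rectangle, choose an axis whose channels
     carry at least 1/2 of it. Set its other values x_ic
     to zero and rescale the rest to sum to 1.
  4. For each axis, assign its rectangles to channels
     by Lemma 8.
  5. Color the intervals in each channel optimally.
  6. Take two copies of every floorplan. Put one color
     class into each channel copy, and give every
     remaining class a layer of its own.
```

*Theorem 2:* LAYERAPX runs in polynomial time and uses at most $4\,\mathrm{OPT}+O(\mathrm{OPT}^{8/9})$ layers.

*Proof:* Let $\kappa=O(q^4)$ be the number of channels. By Lemma 7(c), $\sum_c x_{ic}\ge1$ for every $i$. So the axis in step 3 exists, and no value is multiplied by more than 2. By Lemma 7(d), the loads in channel $c$ are then at most $2n_c$.

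In every horizontal channel a rectangle is represented by the same interval, namely its $y$-projection. Likewise, its $x$-projection represents it in every vertical channel. Lemma 8 therefore applies to each axis. Afterwards the intervals in channel $c$ have depth at most $2n_c+\kappa$, so they can be colored with that many colors.

Each color class is conflict-free and lies in the box of its channel. Thus every floorplan in step 6 yields a layer. The doubled floorplans hold $2n_c$ classes of channel $c$, and at most $\kappa$ of its classes remain. The total number of layers is at most
$$2(1+1/q)^4z+8(2q+2)^4+\kappa^2=2z+O(z/q+q^8)=2z+O(z^{8/9}).$$
The theorem follows from $\langle4\rangle$. ■

### F. Two Cases with Asymptotic Ratio 2

Lemma 6 does not change the direction of any extension. The algorithm therefore still works if each rectangle has a list of allowed directions, because we can leave the other extensions out of the LP. If each list lies within one axis, step 3 increases no value, and one copy of each floorplan suffices.

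*Corollary 1:* If every rectangle may escape along only one given axis, or in only one given direction, then at most $2\,\mathrm{OPT}+O(\mathrm{OPT}^{8/9})$ layers can be found in polynomial time. Here OPT is the optimum under the same restrictions.

In particular, rectangles that touch the boundary of $R$ can be colored with asymptotic ratio 2. Coloring the four sides separately guarantees only ratio 4.

When OPT is large compared with $\log n$, independent rounding can replace step 3. The same device was used for the density in [3].

*Theorem 3:* For unrestricted LREP with $n\ge2$, a randomized polynomial-time algorithm uses at most
$$2\,\mathrm{OPT}+O\big(\mathrm{OPT}^{5/6}(\log n)^{1/6}+\log n\big)$$
layers with probability at least $1-1/n$.

*Proof:* Apply Lemma 7 to the LP solution with $q=\lceil(z/\log n)^{1/6}\rceil$. Assign each $r_i$ independently to a channel $c$, with probability proportional to $x_{ic}$. The expected depth at any point of channel $c$ is at most $n_c\le z/q^4+1$.

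There are $O(q^4)$ channels, each with $O(n)$ relevant points, and $z\le n$. By the Chernoff bound and the union bound, with probability at least $1-1/n$ the depth in every channel exceeds $n_c$ by at most $O(\sqrt{z\log n}/q^2+\log n)$. Use each floorplan once, and give each remaining color class its own layer. The total is
$$z+O\big(z/q+q^2\sqrt{z\log n}+q^4\log n\big)=z+O\big(z^{5/6}(\log n)^{1/6}+\log n\big).$$
The theorem follows from $\langle4\rangle$. ■

## V. Concluding Remarks

We have studied the number of layers needed for rectangle escape routing, the quantity that the density objective was introduced to estimate. Unless P = NP, its best asymptotic approximation ratio lies between 3 and 4. The ratio 2 is attainable when the axes are prescribed, and with randomization when the optimum is much larger than $\log n$.

We have not closed the gap between 3 and 4. The constants in our additive terms are large, so for boards with few layers the guarantee does not improve on the ratio 8 noted in the introduction. We have not implemented the algorithm. Finding the exact asymptotic threshold, and obtaining ratio 4 without an additive term, remain open.
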